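# REML-Guided Early Stopping as a Reflection: Dimension-Free Stability and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with an estimated training time depends on the responses twice: through the training path, and through the point at which that path is stopped. We ask how large the second dependence is for the restricted maximum likelihood (REML) stopping rule of Yao et al. (2026). We show that re-estimating the time inserts exactly one reflection into the Jacobian of the residual. With the variance scale held fixed, the fitted vector is therefore 2-Lipschitz in the responses, and its expected squared distance from the fit at a deterministic time is at most $4\sigma^2$. Whether the scale is fixed or estimated, estimating the time adds at most two degrees of freedom. These constants are sharp, and under Gaussian errors they hold for every training operator, signal and sample size. For a general spectral filter, fixed-scale REML tuning is continuous for every operator exactly when the filter is convex and log-concave. We compute the best Lipschitz constant of each such filter, and none improves on gradient flow. Finally, we determine what stability costs an arbitrary stopping rule. For every operator $H$, the smallest Lipschitz constant compatible with a constant-factor oracle inequality has order $\sqrt{J(H)}$, where $J(H)$ is an explicit count of eigenvalue scales.

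## 1 Introduction

Early stopping is among the most widely used regularizers in kernel methods and deep learning. At a fixed training time, gradient flow with a fixed operator is a linear smoother, so its sensitivity, variance and degrees of freedom can be read from one matrix. In practice the time is chosen from the responses that the model is trained on. The resulting predictor is nonlinear, and data-driven selection can make a stable procedure unstable (Breiman, 1996).

Most theory for stopping rules concerns risk (Raskutti et al., 2014; Celisse and Wahl, 2021). Less is known about the variability that the rule itself introduces. Blanchard et al. (2018, Proposition 2.1) compare the fit chosen by the discrepancy principle with the fit at a deterministic time. Their bound on the expected squared distance is at least $\sqrt{2n}\,\sigma^2$. Tibshirani and Rosset (2019) show that tuning by unbiased risk estimation adds at most two degrees of freedom when all directions are shrunk equally. They also point out that tuned estimators can be discontinuous. For general finite families of smoothers, the bound of Cauchois et al. (2021) grows with the oracle risk and with the size of the family.

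Yao et al. (2026) represent gradient flow as the best linear unbiased predictor (BLUP) in a random-effects model with marginal covariance proportional to $\exp(tH)$. They estimate $t$ by REML, prove that the criterion is convex, and report the fixed-time degrees of freedom at the estimated time. Convexity gives uniqueness, but it does not control how far the fit moves when the data move. This raises the question studied here: how much does estimating the training time amplify a perturbation of the responses, and what must a stopping rule give up to keep the amplification bounded?

Our answer starts from an identity. When the responses are perturbed and the time is re-estimated, the perturbation of the residual is obtained by running half of the flow, applying a reflection, and running the other half. This gives bounds free of the dimension, the signal and the spectrum. In particular, the bound of two degrees of freedom extends from uniform shrinkage to every training operator.

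The stability comes from the training path as well as from REML. Likelihood and cross-validation criteria for quadratic penalties can have several local optima (Reiss and Ogden, 2009; Stephenson et al., 2021), and Efron (2001) relates erratic selection to the curvature of an exponential family. We give a necessary and sufficient condition on a spectral filter for its REML fit to be continuous, together with the exact worst-case Lipschitz constant. Ridge regression and checkpoint averaging both fail the condition.

We then consider all stopping rules at once. Chakraborty et al. (2026) study minimax estimation under constraints on algorithmic stability. Our constraint is different: the estimator must be a point on the training path and must be Lipschitz in the response vector. We find, operator by operator, the order of the smallest Lipschitz constant that permits an oracle inequality. It is bounded for polynomially decaying spectra and has order $\sqrt n$ for geometrically decaying ones.

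Section 2 sets out the model and the stopping rules. Section 3 gives the reflection identity, its statistical consequences and the classification of filters. Section 4 determines the price of stability, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Fixed-Operator Training with an Estimated Stopping Time

### 2.1 Data Model and Notation

We observe $y=f_\star(X)+\varepsilon$ on a fixed design $X$, with $\varepsilon\sim N(0,\sigma^2I_n)$. The training operator $H\ne0$ is positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and mean eigenvalue $\bar\lambda$. Neither $H$ nor the initialization $f_0$ depends on $y$. Gradient flow gives
$$
\hat f_t(X)=f_0(X)+S_t\{y-f_0(X)\},\qquad S_t=I-e^{-tH},
$$
and $S_\infty$ denotes the projection onto the range of $H$.

We work in an orthonormal eigenbasis $\mathbf e_1,\dots,\mathbf e_n$ of $H$. Let $c$ and $b$ be the coordinate vectors of $y-f_0(X)$ and $f_\star(X)-f_0(X)$. Then $c=b+\sigma z$ with $z\sim N(0,I)$. Vector norms are Euclidean and are not divided by $n$. Matrix norms are operator norms.

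A *stopping rule* is any measurable map $\tau:\mathbb R^n\to[0,\infty]$, so it may inspect the whole path. Its fit, residual and risk are
$$
u_\tau(c)=S_{\tau(c)}c,\qquad r_\tau(c)=c-u_\tau(c),\qquad \mathcal R(\tau;b)=\mathbb E\|u_\tau(c)-b\|^2 .
$$
The in-sample prediction risk equals $\sigma^2+\mathcal R(\tau;b)/n$. For a deterministic time,
$$
\mathcal R(t;b)=\|(I-S_t)b\|^2+\sigma^2\nu(t),\qquad \nu(t)=\operatorname{Tr}(S_t^2).
$$
The oracle risk is $\mathcal R^*(b)=\min_{t\in[0,\infty]}\mathcal R(t;b)$.

Let $\operatorname{edf}(t)=\operatorname{Tr}(S_t)$. Following Tibshirani and Rosset (2019), the *excess degrees of freedom* of $\tau$ are
$$
\operatorname{xdf}(\tau)=\sigma^{-2}\sum_{k=1}^n\operatorname{Cov}\{u_{\tau,k}(c),c_k\}-\mathbb E\operatorname{edf}\{\tau(c)\}.
$$

**Definition 1 (Stability).** A stopping rule is *$L$-stable* if $\|u_\tau(c)-u_\tau(c')\|\le L\|c-c'\|$ for all $c,c'\in\mathbb R^n$.

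### 2.2 REML with Fixed and Estimated Scale

The working model of Yao et al. (2026) is $c\sim N(0,s^2e^{tH})$. Holding the scale $s>0$ fixed gives
$$
\hat t_s=\arg\min_{t\ge0}\big\{c^\top e^{-tH}c+s^2t\operatorname{Tr}(H)\big\}. \tag{1}
$$
We do not require $s=\sigma$. Profiling out the scale gives their rule,
$$
\hat t^{\rm REML}=\arg\min_{t\ge0}\;c^\top e^{-t(H-\bar\lambda I)}c . \tag{2}
$$
Whenever we use (2), we assume that $H$ is not a multiple of $I$. The minimizer then exists and is unique on the open set
$$
\Omega=\{c: c_k\ne0\text{ for some }k\text{ with }\lambda_k<\bar\lambda\},
$$
which has full measure. Off $\Omega$ we set $\hat t^{\rm REML}=\infty$.

**Example 1 (Uniform shrinkage).** If $H$ is a projection of rank $p$, the fit at $\hat t_s$ is $(1-ps^2/\|Hc\|^2)_+Hc$. For $s=\sigma$, this is the James–Stein-type estimator for which Tibshirani and Rosset (2019) prove $\operatorname{xdf}\le2$.

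## 3 Stability of REML-Guided Early Stopping

This section first differentiates the stopped predictor with respect to the responses. It then derives the statistical cost of estimating the time and identifies the other training paths that share this behavior.

### 3.1 Re-Estimating the Time as a Reflection

Put $A=H$ for rule (1) and $A=H-\bar\lambda I$ for rule (2). Let $P$ project onto the eigendirections with $\lambda_k\le\bar\lambda/2$. Define $\omega(c)=\|c\|/\|Pc\|$, which can be computed from the data. Bounds involving $\omega(c)$ are asserted when $Pc\neq0$.

**Theorem 1 (Reflection identity and stability).** *Let $\tau$ be either rule. At any $c$ with $t=\tau(c)\in(0,\infty)$, let $w=e^{-tH/2}c$. Then*
$$
\nabla r_\tau(c)=e^{-tH/2}\left\{I-\frac{2\,(Hw)(Aw)^\top}{\|Aw\|^2}\right\}e^{-tH/2}. \tag{3}
$$
*Moreover, the following hold for all $c$ and $c'$.*

*(i) For $\tau=\hat t_s$, we have $\|r_\tau(c)-r_\tau(c')\|\le\|c-c'\|$. In particular, $\hat t_s$ is 2-stable.*

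*(ii) For $\tau=\hat t^{\rm REML}$, we have $\|r_\tau(c)-r_\tau(c')\|\le\{1+7\omega(c)\}\|c-c'\|$.*

The vector $w$ is the eigen-residual of Yao et al. (2026). The middle factor in (3) fixes the hyperplane orthogonal to $Aw$ and sends $Hw$ to $-Hw$. It is an orthogonal reflection when the scale is fixed and an oblique one when the scale is estimated.

**Remark 1 (The factor $\omega$).** Suppose $\sigma$ is fixed, $\|b\|^2=O(n)$, and $P$ has rank proportional to $n$. The last two requirements follow from Conditions 2 and 3 of Yao et al. (2026). Then $\omega(c)=O_p(1)$, because $\mathbb E\|c\|^2=O(n)$ and $\|Pc\|^2/\sigma^2$ stochastically dominates $\chi^2_{\operatorname{rank}P}$.

The dependence on $\omega$ cannot be removed. For $H=\operatorname{diag}(2,1,0)$ and $c_1>c_3>0$, the second coordinate of the residual is $c_2c_3/c_1$. At $c=(2,M,1)$, its derivative in $c_3$ is $M/2$, while $\omega(c)=\sqrt{M^2+5}$.

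### 3.2 The Statistical Cost of Estimating the Time

Let $Z$ denote a standard normal variable.

**Theorem 2 (Cost of estimating the stopping time).** *The following hold for every $n$, $H$, $b$ and $\sigma$.*

*(i) The excess degrees of freedom satisfy*
$$
0\le\operatorname{xdf}(\hat t_s)\le2,\qquad -2e^{-2}\le\operatorname{xdf}(\hat t^{\rm REML})\le2 .
$$

*(ii) Let $t^\circ$ be a median of $\tau(c)$. There is a random variable $\xi\ge0$, with $\mathbb P(\xi>x)\le\mathbb P(|Z|>x)$ for all $x\ge0$, such that*
$$
\|\hat f_{\tau}(X)-\hat f_{t^\circ}(X)\|\le
\begin{cases}2\sigma\xi,&\tau=\hat t_s,\\ \{2+7\omega(c)\}\sigma\xi,&\tau=\hat t^{\rm REML}.\end{cases}
$$

*The four constants in (i) and the constant for $\hat t_s$ in (ii) are best possible, even when $s=\sigma$.*

By (i), the reported value $\operatorname{edf}(\hat t^{\rm REML})$ understates the true degrees of freedom by at most 2 on average. Equivalently, the training mean squared error plus $2\sigma^2\operatorname{edf}(\hat t^{\rm REML})/n$ estimates the in-sample prediction risk with absolute bias at most $4\sigma^2/n$.

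By (ii), the fit is close to that of a single linear smoother. For the fixed-scale rule,
$$
\mathbb E\|\hat f_{\hat t_s}(X)-\hat f_{t^\circ}(X)\|^2\le4\sigma^2,\qquad
\big|\mathcal R(\hat t_s;b)^{1/2}-\mathcal R(t^\circ;b)^{1/2}\big|\le2\sigma .
$$
That smoother has total variance $\sigma^2\nu(t^\circ)$. The randomness of the stopping time is therefore negligible whenever $\nu(t^\circ)$ is large. None of these conclusions requires the working model to be correct.

### 3.3 Which Training Paths Can Be Tuned Stably

The random-effects construction applies to other regularization paths. A *residual filter* is a $C^2$ function $g:[0,x_0)\to(0,1]$, with $0<x_0\le\infty$, such that $g(0)=1$, $g'<0$, and $g(x)\to0$ as $x\uparrow x_0$. The fit $\{I-g(tH)\}c$ is the BLUP when the random effect has covariance $s^2\{g(tH)^{-1}-I\}$ and the error has covariance $s^2I$. With $\phi=-\log g$, fixed-scale REML selects a global minimizer of
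$$
F(t)=\sum_{k=1}^n\big\{c_k^2\,g(t\lambda_k)+s^2\phi(t\lambda_k)\big\},\qquad 0\le t<x_0/\lambda_1 . \tag{4}
$$

**Theorem 3 (Classification of stable filters).** *Let $g$ be a residual filter.*

*(i) If $g$ is not convex, or is not log-concave, there is an operator $H$ for which every choice of minimizers in (4) gives a fit that is discontinuous in $c$.*

*(ii) If $g$ is convex and log-concave, the minimizer is unique and the fit is continuous for every $H$. The supremum of its Lipschitz constant over all $n$ and $H$ is*
$$
\Lambda(g)=\sup_{0\le x<x_0}\left\{1-g(x)+\frac{2g'(x)^2}{g''(x)}\right\}\ \ge\ 2,
$$
*where division by zero gives $\infty$.*

**Example 2 (Gradient flow and gradient descent).** For $g(x)=e^{-x}$, we obtain the smallest possible value, $\Lambda=2$. For $m$ steps of gradient descent with the learning rate $t/m$ chosen by REML, the filter is $g(x)=(1-x/m)^m$ on $[0,m)$. Then $\Lambda=2m/(m-1)$. Thus one step gives continuity without a uniform bound, and two steps give the constant 4.

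**Example 3 (Ridge regression and checkpoint averaging).** An average of gradient-flow checkpoints has filter $g(x)=\mathbb Ee^{-xT}$, where $T>0$ and $\mathbb ET^2<\infty$. Exponential $T$ gives ridge regression, gamma $T$ gives iterated ridge regression, and uniform $T$ gives the running average of the trajectory. Since $(\log g)''(0)=\operatorname{var}(T)$, log-concavity forces $T$ to be constant. Plain gradient flow is therefore the only member of this class whose REML fit is continuous for every operator.

## 4 The Price of Stability

We now return to gradient flow and allow arbitrary stopping rules. We treat constant-factor optimality first and asymptotically exact optimality second.

### 4.1 Stability and Oracle Inequalities

**Definition 2 (Oracle optimality).** For $\rho\ge1$, a rule is *$\rho$-optimal* if $\mathcal R(\tau;b)\le\rho\{\mathcal R^*(b)+\sigma^2\}$ for all $b\in\mathbb R^n$.

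**Definition 3 (Scale count).** Let $J(H)$ be the largest size of a set $K\subseteq\{k:\lambda_k>0\}$ such that the eigenvalues indexed by $K$ differ pairwise by a factor of at least 2, and
$$
\max_{k\in K}\nu(1/\lambda_k)\le4\min_{k\in K}\nu(1/\lambda_k).
$$

Direction $k$ is learned around time $1/\lambda_k$. Hence $J(H)$ counts how many distinct time scales training can pass through while its variance grows by at most a factor of four.

**Theorem 4 (Optimal trade-off between stability and adaptation).** *Let $H\neq 0$ be arbitrary, and write $J=J(H)$.*

*(i) There is a stopping rule, depending only on $H$ and $\sigma$, that is $169\sqrt J$-stable and $2000$-optimal.*

*(ii) If a stopping rule is $L$-stable and $\rho$-optimal with $\rho\le10^{-4}J$, then*
$$
L\ge\frac{\sqrt J}{25\log(10^4\rho)} .
$$

We have not optimized the constants. Every $\rho$-optimal rule also has $L\ge1$, because its risk at $b=a\mathbf e_1$ stays bounded as $a\to\infty$. So for each fixed $\rho\ge2000$, the smallest attainable $L$ has order $\sqrt{J(H)}$, uniformly over all operators.

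The reason is geometric. An adaptive rule must move along the training path as the signal grows, and the path turns into a new direction at each eigenvalue scale. Across $J$ scales, its length can exceed the distance between its endpoints by a factor of order $\sqrt J$. This path-length phenomenon was established by Gupta et al. (2021). Theorem 4 shows that a local version of it governs the stability of adaptive stopping. The rule in (i) combines a comparison statistic in the style of Lepski (1990) with a parametrization of the path by arc length.

**Example 4 (Polynomial decay).** Suppose $\lambda_k\asymp\lambda_1k^{-\zeta}$ with $\zeta>1/2$. The general bounds
$$
(1-e^{-1})^2k\le\nu(1/\lambda_k)\le k+\sum_{l>k}(\lambda_l/\lambda_k)^2
$$
give $\nu(1/\lambda_k)\asymp k$. The indices in an admissible set $K$ are then comparable, and so are their eigenvalues. Hence $J(H)=O(1)$, and a rule can be both dimension-free stable and optimal up to a constant.

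**Example 5 (Exponential decay).** Suppose $\lambda_k\propto\exp(-k^{1/d})$, a standard model for a Gaussian kernel in fixed dimension $d$. Again $\nu(1/\lambda_k)\asymp k$. The whole spectrum spans an order of $n^{1/d}$ dyadic scales, and so does the part with $k\ge n/2$. Hence $J(H)\asymp n^{1/d}$.

For $d=1$ the transition is abrupt. A Lipschitz constant of order $\sqrt n$ permits a bounded oracle ratio. Any rule with $L=o(\sqrt n/\log n)$ has $\rho\gtrsim n$, which is the order already attained by the rule $\tau\equiv\infty$ that never stops.

### 4.2 Stability and Exact Prediction Optimality

Yao et al. (2026) formulate optimality as convergence to one of a ratio of prediction risks, under a condition that concentrates the signal on large eigenvalues. For stable rules, some such condition is unavoidable, even with polynomial decay.

**Condition 1 (Spectral spread).** We have $\lambda_n>0$ and $\lambda_{\lceil\alpha n\rceil}\ge20\lambda_n/\alpha$ for some $\alpha\in(0,1)$.

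If $\lambda_k\asymp\lambda_1k^{-\zeta}$ with $\zeta>1$, this holds for a small fixed $\alpha$ and all large $n$.

**Theorem 5 (Exact optimality requires instability).** *Under Condition 1, for every $L$-stable rule $\tau$ there is a signal with $\|b\|^2\le2n\sigma^2$ such that*
$$
\mathcal R(\tau;b)\ge\mathcal R^*(b)+\sigma^2\big\{\alpha n/4-3(L+1)\sqrt n\big\}.
$$

Here $\mathcal R^*(b)\le n\sigma^2$. So if $\alpha$ is fixed and $L=o(\sqrt n)$, the worst-case ratio of in-sample prediction risks is at least $1+\alpha/8-o(1)$. Mallows' $C_p$ does make this ratio tend to one uniformly in $b$ (Kneip, 1994). Theorem 5 shows that every rule with that property must amplify some perturbation by a factor of order at least $\sqrt n$.

## 5 Discussion

The exponential covariance in the random-effects representation gives more than a unique stopping time. It makes re-estimation of that time act as a reflection, which bounds its statistical cost for every operator. This supports the practice of reporting fixed-time degrees of freedom after REML stopping.

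Stability does not imply that the selected time is near the oracle time, and we do not claim that REML attains the trade-off in Theorem 4. The stationarity equation for (1) is $\|H^{1/2}e^{-tH/2}c\|^2=s^2\operatorname{Tr}(H)$. This is a discrepancy principle for the normal equations, evaluated at time $t/2$, and rules of that type can stop too early (Blanchard and Mathé, 2012; Stankewitz, 2020).

The lower bounds depend on selecting a single point of the path. Blockwise Stein estimators satisfy oracle inequalities (Cavalier and Tsybakov, 2001) and are 2-Lipschitz, being direct sums of the maps in Example 1. They avoid the obstruction by leaving the path.

Our results concern in-sample fitted values under a fixed operator. Theorems 1 and 3 are deterministic, while the others use Gaussian errors. Theorem 3 treats a fixed scale, and Theorem 4(i) uses the noise level. Stability at new inputs and under a time-varying operator remains open.

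---

# Supplementary Materials

We use three standard facts.

- **Stein's identity** (Stein, 1981). If $U\sim N(\mu,\sigma^2)$ and $f$ is Lipschitz, then $\operatorname{Cov}\{f(U),U\}=\sigma^2\mathbb Ef'(U)$.
- **Gaussian isoperimetry** (Borell, 1975). If $\mathbb P(z\in B)\ge1/2$, then $\mathbb P\{\operatorname{dist}(z,B)>x\}\le\mathbb P(Z>x)$ for $x\ge0$.
- **Gaussian concentration.** If $f$ is 1-Lipschitz, then $\mathbb P\{f(z)>\mathbb Ef(z)+x\}\le e^{-x^2/2}$ for $x\ge0$.

## S1 Proof of Theorem 1

**Regularity.** Let $F(t,c)$ be the criterion in (1) or (2), with $c\in\Omega$ in the second case. It is convex in $t$ and tends to infinity as $t\to\infty$. If $\partial_tF(0,c)>0$, then $\tau=0$ near $c$, and $\nabla r_\tau=I$ there.

Otherwise $\partial_tF(\tau(c),c)=0$ and $\partial_t^2F>0$. For (1), strict positivity holds because $c^\top Hc\ge s^2\operatorname{Tr}(H)>0$. For (2), it follows from $c\in\Omega$. The implicit function theorem gives a $C^1$ root $\tilde t$ of $\partial_tF=0$ near $c$, and $\tau=\max(\tilde t,0)$ there.

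Thus $\tau$ is locally Lipschitz. It is $C^1$ outside $\{c:\partial_tF(0,c)=0\}$, which is the zero set of a nonzero polynomial and so has measure zero.

**The identity.** Where $t=\tau(c)\in(0,\infty)$, stationarity says that $c^\top Ae^{-tH}c$ equals a constant. The constant is $s^2\operatorname{Tr}(H)$ for (1) and zero for (2). In the second case this gives $\langle Aw,w\rangle=0$, so in both cases $\langle Aw,Hw\rangle=\|Aw\|^2>0$. Differentiating the stationarity equation yields
$$
\nabla\tau(c)=\frac{2e^{-tH/2}Aw}{\|Aw\|^2}.
$$
Substituting into $\nabla r_\tau=e^{-tH}-He^{-tH}c\,(\nabla\tau)^\top$ proves (3).

**Part (i).** When $A=H$, the middle factor in (3) is orthogonal and the outer factors are contractions. So $r_\tau$ is locally Lipschitz on $\mathbb R^n$, with $\|\nabla r_\tau\|\le1$ almost everywhere. It is therefore 1-Lipschitz.

**Part (ii).** Since $Hw=Aw+\bar\lambda w$, the middle factor differs from an orthogonal matrix by a matrix of norm $2\bar\lambda\|w\|/\|Aw\|$. Also $\|Aw\|\ge\bar\lambda\|Pw\|/2$. The inequalities
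$$
\|Pw\|\ge e^{-t\bar\lambda/4}\|Pc\|,\qquad\|(I-P)w\|\le e^{-t\bar\lambda/4}\|(I-P)c\|
$$
give $\|w\|/\|Pw\|\le\omega(c)$. Hence $\|\nabla r_\tau(c)\|\le1+4\omega(c)$ almost everywhere.

Fix $c$ with $Pc\ne0$. The open ball of radius $\|Pc\|/4$ about $c$ lies in $\Omega$, and $\omega\le5\omega(c)/3$ on it. So $r_\tau$ is $\{1+7\omega(c)\}$-Lipschitz on this ball. For $c'$ outside the ball,
$$
\begin{aligned}
\|r_\tau(c)-r_\tau(c')\|&\le\|(I-S_{\tau(c')})(c-c')\|+\|(S_{\tau(c')}-S_{\tau(c)})c\|\\
&\le\|c-c'\|+\|c\|\le\{1+4\omega(c)\}\|c-c'\|. \qquad\square
\end{aligned}
$$

## S2 Proof of Theorem 2

The following lemma is also used for Theorem 5.

**Lemma S1.** *Let $\tau$ be a stopping rule, and let $G$ be either $u_\tau$ or $r_\tau$. Let $t^\circ$ be a median of $\tau(c)$. There is a variable $\xi\ge0$, stochastically dominated by $|Z|$, with the following property. At every $c$ for which $\|G(c)-G(c')\|\le L(c)\|c-c'\|$ for all $c'$,*
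$$
\|(S_{\tau(c)}-S_{t^\circ})c\|\le\{1+L(c)\}\sigma\xi .
$$

*Proof.* Write $t=\tau(c)$ and $t'=\tau(c')$. The identities
$$
(S_t-S_{t'})c=u_\tau(c)-u_\tau(c')-S_{t'}(c-c')=r_\tau(c')-r_\tau(c)+(I-S_{t'})(c-c')
$$
give $\|(S_t-S_{t'})c\|\le\{1+L(c)\}\|c-c'\|$.

The sets $B_-=\{\tau\le t^\circ\}$ and $B_+=\{\tau\ge t^\circ\}$ each have probability at least $1/2$. Put
$$
\xi=\sigma^{-1}\max\{\operatorname{dist}(c,B_-),\operatorname{dist}(c,B_+)\}.
$$
Isoperimetry and a union bound give $\mathbb P(\xi>x)\le\mathbb P(|Z|>x)$.

If $t\ge t^\circ$, take $c'\in B_-$, and otherwise take $c'\in B_+$. Then $t^\circ$ lies between $t$ and $t'$. Each diagonal entry of $S_t$ is monotone in $t$, so $\|(S_t-S_{t^\circ})c\|\le\|(S_t-S_{t'})c\|$. Taking the infimum over $c'$ completes the proof. $\square$

Part (ii) of Theorem 2 follows from Lemma S1 and Theorem 1.

**Part (i).** We combine implicit differentiation with Stein's identity, as in Greven and Kneib (2010) and Tibshirani and Rosset (2019). Let $a_k$ be the diagonal entries of $A$, and put $\psi(\lambda)=\lambda e^{-t\lambda}$. Where $t=\tau(c)\in(0,\infty)$, identity (3) gives
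$$
\frac{\partial u_{\tau,k}}{\partial c_k}=1-e^{-t\lambda_k}+\frac{2\psi(\lambda_k)a_kw_k^2}{\sum_ja_j^2w_j^2}.
$$
The last term vanishes if $a_k=0$. Otherwise its absolute value is at most $2\lambda_k/|a_k|$.

For almost every value of the other coordinates, $c_k\mapsto u_{\tau,k}(c)$ is thus locally Lipschitz away from zero, with bounded derivative. It is continuous at zero because $|u_{\tau,k}|\le|c_k|$. It is therefore Lipschitz, and Stein's identity gives
$$
\operatorname{xdf}(\tau)=\mathbb E\left[\frac{2\sum_k\psi(\lambda_k)a_kw_k^2}{\sum_ka_k^2w_k^2}\,\mathbf 1\{\tau>0\}\right]. \tag{S1}
$$

For rule (1), the fraction is twice a weighted average of the numbers $e^{-t\lambda_k}\in(0,1]$.

For rule (2), we have $\sum_ka_kw_k^2=0$, so $\psi(\lambda_k)$ may be replaced by $\psi(\lambda_k)-\psi(\bar\lambda)$. The fraction is then twice a weighted average of the difference quotients $\{\psi(\lambda_k)-\psi(\bar\lambda)\}/(\lambda_k-\bar\lambda)$, with weights proportional to $a_k^2w_k^2$. These quotients lie in $[-e^{-2},1]$, because $\psi'(\lambda)=(1-t\lambda)e^{-t\lambda}$ does.

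**Sharpness for rule (2).** Take $H=\operatorname{diag}(1+\delta,1-\delta)$ and $b=(e^{x\delta},1)$, with $0<\delta<1$ and $x>0$. The rule selects $t=x$ at $c=b$. As $\sigma\to0$, bounded convergence shows that (S1) tends to $\{\psi(1+\delta)-\psi(1-\delta)\}/\delta$. This tends to $2(1-x)e^{-x}$ as $\delta\to0$. Taking $x=2$ and $x\downarrow0$ gives the two endpoints.

**Sharpness for rule (1).** Take $H=\operatorname{diag}(M^2,1)$, $s=\sigma=1/M$, and $b=(0,\beta)$ with $\beta>1$. For fixed $z$ and large $M$, the stopping time solves
$$
z_1^2e^{-tM^2}+(\beta+z_2/M)^2e^{-t}=1+M^{-2}.
$$
The solution stays bounded away from zero, so the first term is exponentially small. Hence $M(e^{-\hat t_s}-\beta^{-2})\to-2z_2/\beta^3$. The limit has unique median zero, so $M(e^{-t^\circ}-\beta^{-2})\to0$. It follows that
$$
\sigma^{-1}\|(S_{\hat t_s}-S_{t^\circ})c\|\to2|z_2|/\beta^2 .
$$
By (S1) and bounded convergence, also $\operatorname{xdf}(\hat t_s)\to2/\beta^2$. Letting $\beta\downarrow1$ and $\beta\to\infty$ proves the remaining claims. $\square$

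## S3 Proof of Theorem 3

**A family of test problems.** Fix $x,y\in(0,x_0)$, and take $H=\operatorname{diag}(x,y,\dots,y)$ and $c=a\mathbf e_1$ with $a>0$. Then
$$
F(t)=a^2g(tx)+s^2\Phi(t),\qquad\Phi(t)=\phi(tx)+(n-1)\phi(ty).
$$
The time $t=1$ is stationary exactly when $a=\gamma$, where $\gamma^2=s^2\Phi'(1)/\{x|g'(x)|\}$. At that amplitude,
$$
F''(1)=\gamma^2x|g'(x)|\left\{\frac{xg''(x)}{|g'(x)|}+\eta_n\right\},\qquad
\eta_n=\frac{\Phi''(1)}{\Phi'(1)}\xrightarrow[n\to\infty]{}\frac{y\phi''(y)}{\phi'(y)}. \tag{S2}
$$
The first term in braces tends to zero as $x\downarrow0$. The limit of $\eta_n$ tends to zero as $y\downarrow0$.

**Part (i).** If $g''(x)<0$ for some $x>0$, choose $y$ small. If $\phi''(y)<0$ for some $y>0$, choose $x$ small. In either case, (S2) is negative for large $n$. For such an $n$, the time $t=1$ is not a minimizer for any amplitude $a$.

For small $a$, every minimizer is below 1, since $F(t)\ge s^2\Phi(1)>a^2=F(0)$ for $t\ge1$. For large $a$, every minimizer is above 1. To see this, fix an admissible $t_1>1$ and note that $F(t)\ge a^2g(x)>F(t_1)$ for all $t\le1$ once $a$ is large.

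The first coordinate of the fit is $a\{1-g(\tau x)\}$, and $g$ is continuous and strictly decreasing. If the fit were continuous, $\tau$ would be continuous in $a>0$ and would take the value 1. This is a contradiction.

**Part (ii).** Now $g''\ge0$ and $\phi''\ge0$. They cannot vanish together, because $\phi''=(g'/g)^2-g''/g$. Hence $F''>0$ whenever $Hc\ne0$. If $Hc=0$, then $F'>0$. Also $F\to\infty$ at the right end of its domain. So the minimizer exists and is unique.

The regularity argument of Section S1, applied to a $C^2$ extension of $g$ to small negative arguments, shows that the fit is locally Lipschitz. Its Jacobian vanishes where $F'(0)>0$. Where $t=\tau(c)>0$, implicit differentiation gives the Jacobian
$$
I-g(tH)+\frac{2vv^\top}{F''(t)},\qquad v_k=\lambda_kg'(t\lambda_k)c_k. \tag{S3}
$$
This matrix is symmetric and positive semidefinite.

Suppose $\Lambda(g)<\infty$, so that $g''>0$. Since $F''(t)\ge\sum_k\lambda_k^2c_k^2g''(t\lambda_k)$, the Cauchy–Schwarz inequality gives
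$$
\frac{(v^\top h)^2}{F''(t)}\le\sum_kh_k^2\,\frac{g'(t\lambda_k)^2}{g''(t\lambda_k)}\qquad\text{for all }h\in\mathbb R^n .
$$
Thus (S3) has norm at most $\Lambda(g)$, which proves the upper bound.

For the lower bound, use the test problem with $a=\gamma$. By convexity its minimizer is $t=1$. By (S2), the first diagonal entry of (S3) is
$$
1-g(x)+\frac{2g'(x)^2}{g''(x)+|g'(x)|\eta_n/x}.
$$
Let $n\to\infty$, then let $y\downarrow0$, and take the supremum over $x$. This gives $\Lambda(g)$, including when it is infinite. Finally, log-concavity gives $g''(0)\le g'(0)^2$, so $\Lambda(g)\ge2$. $\square$

## S4 Proof of Theorem 4(i)

By rescaling, take $\sigma=1$. The function $\nu$ is continuous and strictly increasing on $[0,\infty]$, from 0 to $\operatorname{rank}(H)$. It satisfies $\nu(2t)\le4\nu(t)$. Define
$$
t_i=\max\{t\in[0,\infty]:\nu(t)\le4^i\},\qquad i\ge-1.
$$
If $i\geq0$ and $t_i<\infty$, then $\nu(t_i)=4^i$ and $t_{i-1}\le t_i/2$. For $i\ge0$, put
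$$
D_i=S_{t_{i+1}}-S_{t_{i-1}},\qquad \ell_i(v)=\int_{t_i}^{t_{i+1}}\|He^{-xH}v\|\,dx .
$$
Thus $\ell_i(v)$ is the length of the curve $x\mapsto S_xv$ over $[t_i,t_{i+1}]$. It is zero if $t_i=\infty$. The next lemma is proved in Section S7.

**Lemma S2.** *For all $i\ge0$ and $v\in\mathbb R^n$, we have $\ell_i(v)\le21\sqrt J\,\|D_iv\|$.*

**The rule.** Define
$$
h(c)=\max\Big[1,\ \max_{i\ge0}\min\big\{2^{i+1},\ \|D_ic\|-2^{i+2}\big\}\Big].
$$
This function is 1-Lipschitz, because $\|D_i\|\le1$. By construction,
$$
h(c)<2^{i+1}\quad\Longrightarrow\quad\|D_ic\|\le6\cdot2^i. \tag{S4}
$$

Write any $h\ge1$ as $h=2^i(1+\theta)$, with $i\ge0$ an integer and $\theta\in[0,1)$. Let $T(c,h)$ be the first time in $[t_i,t_{i+1}]$ at which the curve $x\mapsto S_xc$, started at $t_i$, has length $\theta\ell_i(c)$. Put $\Gamma(c,h)=S_{T(c,h)}c$. The rule is $\tau(c)=T(c,h(c))$.

**Stability.** Let $\delta=\|c-c'\|$, and assume without loss of generality that $h(c)\le h(c')$. The map $\Gamma(c,\cdot)$ is continuous, and its Lipschitz constant on $[2^i,2^{i+1}]$ is at most $\ell_i(c)/2^i$. By Lemma S2 and (S4), this is at most $126\sqrt J$ whenever $2^{i+1}>h(c)$. Hence
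$$
\|\Gamma(c,h(c))-\Gamma(c,h(c'))\|\le126\sqrt J\,\delta .
$$

Next fix $h=2^i(1+\theta)$, and let $x=T(c,h)$ and $x'=T(c',h)$. Write $\mathcal L_c(x)$ for the length of the curve for $c$ over $[t_i,x]$. The triangle inequality gives $|\mathcal L_c-\mathcal L_{c'}|\le\ell_i(c-c')$ on $[t_i,t_{i+1}]$. Since $\mathcal L_c(x)=\theta\ell_i(c)$ and $\mathcal L_{c'}(x')=\theta\ell_i(c')$,
$$
\|\Gamma(c,h)-\Gamma(c',h)\|\le|\mathcal L_c(x)-\mathcal L_c(x')|+\delta\le2\ell_i(c-c')+\delta\le43\sqrt J\,\delta .
$$
Taking $h=h(c')$ and adding the two bounds shows that $\tau$ is $169\sqrt J$-stable.

**Risk.** Let $j\ge0$ be the smallest integer with $4^j\ge\mathcal R^*(b)$. Then $4^j\le4\{\mathcal R^*(b)+1\}$. An oracle time is at most $t_j$, so
$$
\|(I-S_t)b\|\le2^j\qquad\text{for all }t\ge t_j .
$$
Let $W=\sup_{i\ge0}(\|S_{t_i}z\|-2^{i+1})_+$. Since $\mathbb E\|S_{t_i}z\|\le2^i$, Gaussian concentration gives
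$$
\mathbb EW^2\le\sum_{i\ge0}\int_0^\infty2xe^{-(2^i+x)^2/2}\,dx\le2\sum_{i\ge0}e^{-4^i/2}\le2 .
$$
For $i>j$,
$$
\|D_ic\|\le\|(I-S_{t_{i-1}})b\|+\|S_{t_{i+1}}z\|\le2^j+2^{i+2}+W.
$$
The terms with $i\le j$ in the definition of $h$ are at most $2^{j+1}$. Hence $h(c)\le2^{j+1}+W$.

Now let $i$ satisfy $2^i\le h(c)<2^{i+1}$, so that $t_i\le\tau\le t_{i+1}$. Put $\bar\tau=\max(\tau,t_j)$. Then
$$
\|S_{\bar\tau}c-b\|\le2^j+\max(2^{i+2},2^{j+1})+W\le9\cdot2^j+5W .
$$
If $\tau<t_j$, then $i<j$, and (S4) gives
$$
\|(S_{\bar\tau}-S_\tau)c\|\le\sum_{l=i}^{j-1}\|D_lc\|\le6\cdot2^j .
$$
In all cases, $\|u_\tau(c)-b\|\le15\cdot2^j+5W$. Therefore
$$
\mathcal R(\tau;b)\le450\cdot4^j+100\le2000\{\mathcal R^*(b)+1\}. \qquad\square
$$

## S5 Proof of Theorem 4(ii)

Take $\sigma=1$, and let $K$ attain the maximum in Definition 3. Put
$$
t_-=\min_{k\in K}\lambda_k^{-1},\qquad t_+=\max_{k\in K}\lambda_k^{-1},\qquad m=\nu(t_-).
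$$
Since $(1-e^{-1})^2J\le\nu(t_+)\le4m$, we have $m\ge J/11\ge900\rho$. Define
$$
v=\sum_{k\in K}\mathbf e_k,\qquad a_-=\frac1{100}\sqrt{\frac m{\rho J}},\qquad a_+=100\sqrt{\frac{\rho m}J}.
$$
Then $a_+/a_-=10^4\rho$ and $a_+^2\le m$.

**Choice of a noise vector.** Stopping at time zero gives $\mathcal R^*(a_-v)\le10^{-4}m/\rho$. Stopping at $t_+$ and using the separation of the eigenvalues gives
$$
\mathcal R^*(a_+v)\le a_+^2\sum_{l\ge0}e^{-2\cdot2^l}+4m\le5m .
$$
By $\rho$-optimality, $\mathcal R(\tau;a_-v)\le m/500$ and $\mathcal R(\tau;a_+v)\le6\rho m$. Each of the following four events fails with probability at most $1/10$:
$$
\begin{aligned}
&\|u_\tau(a_-v+z)-a_-v\|^2\le m/50,&\qquad&\sum_{k\in K}z_k^2\le10J,\\
&\|u_\tau(a_+v+z)-a_+v\|^2\le60\rho m,&&\|S_{t_-}z\|^2\ge m/4 .
\end{aligned}
$$
For the three upper bounds, this is Markov's inequality. For the lower bound, it is Chebyshev's inequality, since $\|S_{t_-}z\|^2$ has mean $m$ and variance at most $2m$.

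With probability at least $1/2$, at least $J/2$ of the indices $k\in K$ have $z_k\ge0$. We may therefore fix one vector $z$ with all five properties. Write $\tau_a=\tau(av+z)$.

**The rule stops early at $a_-$.** If $\tau_{a_-}\ge t_-$, its error has norm at least
$$
\|S_{t_-}z\|-\|a_-v\|\ge0.49\sqrt m .
$$
This contradicts the choice of $z$. Hence $\tau_{a_-}<t_-$.

**The rule stops late at $a_+$.** Suppose at least $J/4$ indices $k\in K$ satisfy $\tau_{a_+}\lambda_k<1$. On those coordinates, the error has norm at least
$$
\frac{a_+\sqrt J}{2e}-\sqrt{10J}\ge\Big(\frac{50}e-\sqrt{110}\Big)\sqrt{\rho m}>\sqrt{60\rho m}.
$$
This is again a contradiction.

So at least $J/4$ indices of $K$ have both $z_k\ge0$ and $\tau_{a_+}\lambda_k\ge1$. Discard the index of the largest eigenvalue in $K$ if it is among them. This leaves a set $K'$, with $|K'|\ge J/5$, such that every $k\in K'$ satisfies
$$
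z_k\ge0,\qquad\tau_{a_-}<\frac1{2\lambda_k}<\frac1{\lambda_k}\le\tau_{a_+}.
$$

**Crossing the scales.** For $k\in K'$, the $k$-th coordinate of the fit is $(1-e^{-\tau_a\lambda_k})(a+z_k)$, and $a+z_k>0$. The fit is continuous, so $a\mapsto\tau_a$ is a continuous map from $[a_-,a_+]$ to $[0,\infty]$.

Let $p_k<q_k$ be the first amplitudes in $[a_-,a_+]$ at which $\tau_a$ equals $1/(2\lambda_k)$ and $1/\lambda_k$, respectively. The eigenvalues differ by factors of at least 2, so the intervals $[p_k,q_k]$ have disjoint interiors. Over $[p_k,q_k]$, the $k$-th coordinate of the fit increases by
$$
(1-e^{-1})(q_k+z_k)-(1-e^{-1/2})(p_k+z_k)\ge(e^{-1/2}-e^{-1})q_k\ge q_k/5 .
$$
The data move a distance $\sqrt J(q_k-p_k)$. Stability therefore gives
$$
\frac15\le L\sqrt J\Big(1-\frac{p_k}{q_k}\Big)\le L\sqrt J\log\frac{q_k}{p_k}.
$$
Summing over $k\in K'$ yields $J/25\le L\sqrt J\log(a_+/a_-)=L\sqrt J\log(10^4\rho)$. $\square$

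## S6 Proof of Theorem 5

Take $\sigma=1$. Put $t=1/\lambda_{\lceil\alpha n\rceil}$, $\theta=e^{-2t\lambda_n}$ and $\Delta=\alpha n/4$. Condition 1 gives $1-\theta\le\alpha/10$. Since $\nu(t)\ge(1-e^{-1})^2\alpha n$,
$$
\nu(t)\ge(1-\theta)n+\Delta .
$$

Consider $b=a\mathbf e_n$ with $0\le a\le\sqrt{2n}$, and put $m_a=\min(a^2,n)$. The times 0 and $\infty$ show that $\mathcal R^*(b)\le m_a$. The function $\pi(a)=\mathbb P\{\tau(a\mathbf e_n+z)\le t\}$ is continuous, because the Gaussian law is continuous in total variation. We claim that for some $a$, a median $t^\circ$ of $\tau$ satisfies $\mathcal R(t^\circ;b)\ge m_a+\Delta$.

- If $\pi(0)<1/2$, take $a=0$. Every median exceeds $t$, so $\mathcal R(t^\circ;0)\ge\nu(t)\ge\Delta$.
- If $\pi(\sqrt{2n})>1/2$, take $a=\sqrt{2n}$. Every median is at most $t$, so $\mathcal R(t^\circ;b)\ge2n\theta\ge n+\Delta$.
- Otherwise $\pi(a)=1/2$ for some $a$. Then $t$ is a median, and $\mathcal R(t;b)\ge\theta a^2+(1-\theta)n+\Delta\ge m_a+\Delta$.

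For this signal, Lemma S1 and the triangle inequality in $L^2$ give
$$
\mathcal R(\tau;b)^{1/2}\ge(m_a+\Delta)^{1/2}-(L+1).
$$
Now use $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, together with $m_a+\Delta\le5n/4$. This yields $\mathcal R(\tau;b)\ge m_a+\Delta-3(L+1)\sqrt n$, as required. $\square$

## S7 Proof of Lemma S2

There is nothing to prove if $t_i=\infty$. Otherwise write $t=t_i$ and $T=t_{i+1}$. Zero eigenvalues contribute to neither side. Since $t_{i-1}\le t/2$, the diagonal entry of $D_i$ at an eigenvalue $\lambda>0$ is at least
$$
d(\lambda)=e^{-t\lambda/2}-e^{-T\lambda}.
$$
Let $G$ be a group of positive eigenvalues, and let $v_G$ be the restriction of $v$ to the corresponding coordinates. Then
$$
\ell_i(v_G)\le C_G\|D_iv_G\|,\qquad C_G=\int_t^T\max_{\lambda\in G}\frac{\lambda e^{-x\lambda}}{d(\lambda)}\,dx .
$$
We divide the positive eigenvalues into at most $J+2$ groups, each with $C_G\le12$.

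**Small eigenvalues.** If $\lambda\le1/T$, then $d(\lambda)\ge(T-t/2)\lambda/e$. These eigenvalues form one group, with $C_G\le e$. The group is empty if $T=\infty$.

For the remaining eigenvalues, $\lambda>1/T$ gives $d(\lambda)\ge(1-e^{-1/2})e^{-t\lambda/2}$. Hence
$$
\frac{\lambda e^{-x\lambda}}{d(\lambda)}\le3\lambda e^{-x\lambda/2}\qquad\text{for }x\ge t. \tag{S5}
$$

**Large eigenvalues.** If $\lambda\ge1/t$, the inequality $y^2e^{-y/2}\le3$ for $y\ge0$ bounds (S5) by $9t/x^2$. These eigenvalues form one group, with $C_G\le9$.

**Intermediate eigenvalues.** Cover the eigenvalues in $(1/T,1/t)$ by intervals $[\mu,2\mu)$, each time taking $\mu$ to be the smallest one not yet covered. The left endpoints differ pairwise by a factor of at least 2, and they satisfy $4^i\le\nu(1/\mu)\le4^{i+1}$. By Definition 3, there are at most $J$ of them. On each group, (S5) is at most $6\mu e^{-x\mu/2}$, so $C_G\le12$.

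The triangle and Cauchy–Schwarz inequalities now give
$$
\ell_i(v)\le12\sum_G\|D_iv_G\|\le12\sqrt{J+2}\,\|D_iv\|\le21\sqrt J\,\|D_iv\|,
$$
where the last step uses $J\ge1$. $\square$
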